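# Closing the Fisher Trace Gap Through Idle Adapter Ranks

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgroup-aware fine-tuning can penalize differences between reachable-Fisher traces, the subgroups' mean squared adapter-gradient norms. Which predictors does this requirement exclude? For low-rank adapters, the answer can be none. We compute the smallest trace gap over all factorizations of fixed updates. It is zero unless one mixture of subgroups dominates another in every adapted layer. Whenever $K$ traces can be matched, $\lceil2\sqrt K\rceil-2$ additional ranks per layer suffice, and this is sharp for every $K$. In a sufficiently wide layer with bounded sensitivity ratio, the model-expected Fisher admits no such domination. One *idle* rank, which changes no prediction, then reproduces the traces of any other model up to scale. Every local minimizer of the penalized objective with an idle rank in that layer pays no penalty and locally minimizes the plain loss of the remaining adapter. For a softmax adapter on wide random features, with noisy labels and covariate shift, penalized and plain training have the same minimizing predictors at every penalty weight. Balancing the factors does not repair the trace in layers with a LayerNorm or softmax null direction. For overlapping subgroups, the normalized Frobenius discrepancy can also be made arbitrarily small without changing the predictor.

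## 1 Introduction

A low-rank adapter stores more information than its predictions use. The model depends on the product $BA$, while gradient norms depend on $B$ and $A$ separately. A training objective built from gradient norms can therefore improve by changing the predictor or by changing how it is written.

Jalal, Deb and Salekin (2026) study the *reachable Fisher* $F_a^{\mathrm R}=J^\top F_aJ$, the Fisher of subgroup $a$ pulled back through the adapter Jacobian. They use its trace to rank subgroups and penalize unequal traces during training. They observe that traces vary under the gauge change $(B,A)\mapsto(BR,R^{-1}A)$, so they audit checkpoints at a balanced factorization and add a matrix discrepancy.

Non-invariance alone does not decide whether the penalty has content. All subgroups share the same factors, so a refactorization moves their traces together, and it may be unable to close the gap. We therefore ask: *which predictors have a factorization with matched subgroup traces, and how much rank does it take?*

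Our contributions:

- **We determine what refactorization can remove.** We give an exact formula for the smallest trace gap (Theorem 1) and the sharp worst-case rank budget (Theorem 2).
- **We show that wide layers need one idle rank.** That rank can realize the trace profile of any other model (Theorems 3 and 4). The same mechanism excludes the definiteness condition of Jalal et al. (Corollary 1).
- **We identify when the penalty binds.** At any local minimizer with unequal traces, one mixture of subgroups dominates another in all but $K-1$ adapter directions. An idle rank in a wide layer rules such minimizers out (Theorem 5, Corollary 2).
- **We examine the audit.** Balanced traces and normalized matrix discrepancies can also be changed at a fixed predictor (Theorem 6).

**Takeaways.** With enough rank, trace matching excludes only predictors whose subgroup curvatures are ordered, and width removes the order. These results concern minimizers and exact statistics. They do not describe what a penalty does along a finite training run.

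## 2 Related work

**Symmetry and gradient statistics.** Rescaling can make a minimum arbitrarily sharp (Dinh et al., 2017), and weight symmetries can defeat audits of fine-tuned models (Merrill and Medley, 2026). Closest to us, Kim (2026) realizes any gradient ranking of network *components* at a fixed function and proposes balancing as one remedy. Each component there has its own scale. Subgroups have none, so matching them is a simultaneous quadratic problem that can be infeasible.

**Factorization and rank.** Minimizing one Hessian trace over factorizations gives a weighted nuclear norm (Ding et al., 2024), through the variational identity in Recht et al. (2010). Theorem 1 treats signed combinations of traces. Theorem 2 adapts the rank reduction of Barvinok (1995) and Pataki (1998). Fixing $BA$ changes their $\sqrt{2K}$ count to $2\sqrt K$. Using rank deficiency to exclude local minima goes back to Burer and Monteiro (2005) and was applied to LoRA by Jang et al. (2024). Our Fishers may depend nonlinearly on the weights, so we use an open-mapping lemma from control theory (Agrachev and Sachkov, 2004).

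**Curvature matching.** Fishr matches gradient variances across domains (Rame et al., 2022). Jalal et al. show that equal traces need not give equal matrices. We ask what equal traces imply about the predictor.

## 3 Reachable Fisher traces at a fixed predictor

We first separate the predictor's contribution to the trace from the factorization's (Section 3.1). We then compute how much of the gap is removable (Section 3.2) and show when one rank removes all of it (Section 3.3). Appendix A contains the proofs.

### 3.1 Setup and the trace decomposition

**Adapters.** The model depends on updates $M_j=B_jA_j$, $j=1,\dots,N$, and on other trainable parameters $\psi$, such as a head. This covers LoRA (Hu et al., 2021) and DoRA, with the adapter scale absorbed into the model. We write $\phi$ for all trainable parameters. A *factorization* of the updates may have any inner dimensions $r_j$.

**Subgroup moments.** There are $K\ge2$ subgroups. The expectation $\mathbb E_a$ draws an input from subgroup $a$ and a label either from the model (*model-expected* Fisher) or from the data (*observed-label* Fisher). With $G_j=\nabla_{M_j}\ell$ the per-example gradient, set

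$$U_{aj}=\mathbb E_a\,G_jG_j^\top,\qquad V_{aj}=\mathbb E_a\,G_j^\top G_j,\qquad c_a=\mathbb E_a\|\nabla_\psi\ell\|^2 .$$

These moments depend only on $(M,\psi)$. We assume they are finite and continuous. Since $\nabla_{A_j}\ell=B_j^\top G_j$ and $\nabla_{B_j}\ell=G_jA_j^\top$,

$$t_a:=\operatorname{tr}F^{\mathrm R}_a=c_a+\sum_j\Big(\langle U_{aj},B_jB_j^\top\rangle+\langle V_{aj},A_j^\top A_j\rangle\Big).\tag{1}$$

**Ordering.** For $\lambda\in\mathbb R^K$, write $U_{\lambda j}=\sum_a\lambda_aU_{aj}$, and likewise $V_{\lambda j}$. Let $\operatorname{ind}$ count negative eigenvalues. A nonzero $\lambda\perp\mathbf 1$ is a multiple of a difference between two mixtures of subgroups. We call $\lambda\perp\mathbf 1$ an *ordering* if $U_{\lambda j}\succeq0$ and $V_{\lambda j}\succeq0$ for every $j$. We drop $j$ when discussing one layer.

### 3.2 Two questions: removable gap and required rank

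**Theorem 1 (Exact residual gap).** *Fix $(M,\psi)$, and let $\Lambda_+$ be the set of orderings with $\|\lambda\|_1\le2$. Then*

$$\inf_{\text{factorizations}}\Big(\max_at_a-\min_at_a\Big)=\max_{\lambda\in\Lambda_+}\Big(\lambda^\top c+2\sum_j\big\|U_{\lambda j}^{1/2}M_jV_{\lambda j}^{1/2}\big\|_*\Big).$$

*If there is no nonzero ordering, every vector of differences $(t_a-t_K)_{a<K}$ is attained.*

*Takeaway.* Apart from the offset $c$, the gap that survives refactorization is a weighted nuclear norm, the kind of term induced by weight decay on the factors. For two subgroups, one direction favoring each subgroup removes the gap entirely.

**Theorem 2 (Sharp rank budget).** *(i) Any attainable vector of trace differences is attained with inner dimensions $r_j=\operatorname{rank}M_j+k_j$, where*

$$\sum_j\Big\lfloor\frac{(k_j+1)^2}{4}\Big\rfloor\le K-1 .$$

*In particular, $k_j\le\lceil2\sqrt K\rceil-2$ for every $j$.*

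*(ii) For every $K\ge2$ and $r\ge0$, there is a one-layer Gaussian regression model with a rank-$r$ update for which the least inner dimension that matches the traces is $r+\lceil2\sqrt K\rceil-2$.*

For seven subgroups the worst-case budget is four ranks per layer. It does not depend on the size of the model or of the original gap.

### 3.3 What one idle rank can do

An *idle rank* is a zero column of $B$ together with a row $v^\top$ of $A$. Appending one preserves the predictor and changes $t$ to

$$t+q(v),\qquad q_a(v)=v^\top V_av .$$

Up to an orthogonal change of inner coordinates, a layer has an idle rank exactly when $\ker B\ne\{0\}$.

For a vector $\tau$ with positive entries, call a layer *$n$-unordered at $\tau$* if $\operatorname{ind}V_\lambda\ge n$ for every nonzero $\lambda\perp\tau$. We omit $\tau$ when $\tau=\mathbf 1$.

**Theorem 3 (One idle rank).** *If a layer is $(K-1)$-unordered at $\tau$, appending a suitable idle rank makes $t$ a positive multiple of $\tau$.*

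We now verify this hypothesis for wide layers.

**Assumption A1 (data).** The subgroups' input distributions are nonatomic and linearly independent, and the label has the same conditional law given the input in every subgroup. The last condition is automatic for the model-expected Fisher. For the observed-label Fisher it is covariate shift.

Let $\bar{\mathbb E}$ denote expectation under the equal mixture of subgroups. Let $p_a(x)$ be the input density of subgroup $a$ relative to that mixture, so $\sum_ap_a=K$.

**Assumption A2 (sensitivity ratio $\kappa$).** The layer gradient is $G=\sum_{s=1}^T\delta_sh_s(x)^\top$, where $h_s$ is the layer input at token $s$. With $\delta=\sum_s\delta_s$, there is $\Omega>0$ such that, almost everywhere,

$$\mathbb E\big[\|\delta\|^2\mid x\big]\ge\Omega/\kappa,\qquad T\,\mathbb E\Big[\sum\nolimits_s\|\delta_s\|^2\,\Big|\,x\Big]\le\Omega .$$

**Width.** A layer *$\epsilon$-decodes* a set $E$ of inputs if some $v$ satisfies

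$$\bar{\mathbb E}\,\frac1T\sum_s\big(v^\top h_s-1_E\big)^2\le\epsilon .$$

A statement holds in *sufficiently wide* layers if it holds in every layer that $\epsilon$-decodes a certain finite list of sets. The list and $\epsilon>0$ may depend on the input distributions and the constants in the statement, but not on the predictor.

Random features provide an example with $T=1$. On a compact subset of Euclidean space, take features $\varrho(w_i^\top x+b_i)$, where $\varrho$ is continuous and not a polynomial, and the $(w_i,b_i)$ are i.i.d. with full support. Such functions, over all $(w,b)$, span a dense subspace of the continuous functions (Leshno et al., 1993). The sampled parameters are almost surely dense. Hence the first $d$ features decode any fixed finite list for all large $d$.

**Theorem 4 (Width removes ordering).** *Assume A1. Fix $n$, $\kappa$ and an integrable $g>0$, and put $\tau_a=\mathbb E_a\,g(x)$. Every sufficiently wide layer satisfying A2 is $n$-unordered at $\tau$.*

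*Takeaway.* Choosing $g=1$ matches the traces. Choosing $g$ to be the per-input trace of any other model, provided it is positive, copies that model's subgroup profile. If each subgroup has a positive-probability set of inputs of its own, every ranking of the subgroups is available.

**Remark 1 (The rank is needed).** Take a rank-one scalar regressor $f(x)=\beta\,v^\top h(x)$ with unit noise variance. Its model-expected trace is $\beta^2\mathbb E_a\|h\|^2+\beta^{-2}\mathbb E_af^2$. If both expectations are larger in one subgroup, no rank-one factorization matches the traces, whatever the width.

**Corollary 1 (No definiteness certificate).** *Assume A1. Suppose a sufficiently wide layer is trained in full and satisfies A2, or is adapted and satisfies A2 with $B^\top\delta_s$ in place of $\delta_s$. Then $F^{\mathrm R}_a-F^{\mathrm R}_b$ is indefinite on $(\ker J)^\perp$ for every $a\ne b$.*

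The reachable-Fisher condition under which Jalal et al. obtain a forced gap increase therefore fails in such models, however small the Hessian–Fisher defect is.

## 4 From theory to training: when does the penalty bind?

Let $L$ be any task loss that depends only on $(M,\psi)$. We study $L+\Psi(t)$ at fixed inner dimensions, over parameters with $t\ne0$. Write $\bar t$ for the mean trace.

A differentiable penalty $\Psi\ge0$ on $\{\bar t>0\}$ is *admissible* if it vanishes exactly at equal traces and otherwise satisfies

$$\mathbf 1^\top\nabla\Psi(t)\le0,\qquad(t-\bar t\mathbf 1)^\top\nabla\Psi(t)>0 .$$

Examples are the variance and the squared coefficient of variation. So is the normalized Huber penalty of Jalal et al., with fixed positive group weights and with the reference $\bar t$ differentiated. Positive multiples of admissible penalties are admissible.

**Theorem 5 (Local minimizers).** *Let $\phi$ be a local minimizer of $L+\Psi(t)$, with $\Psi$ admissible.*

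*(i) If the traces are unequal, there is a nonzero $\lambda\perp\mathbf 1$ with*

$$\sum_j\operatorname{ind}\big(A_jV_{\lambda j}A_j^\top\big)\le K-1,\qquad\sum_j(\dim\ker B_j)\operatorname{ind}V_{\lambda j}\le K-1 .$$

*(ii) If some $K$-unordered layer has an idle rank, the traces are equal. The adapter obtained by deleting that rank has the same predictor and is a local minimizer of $L$ alone.*

Part (i) needs neither width nor idle ranks. With 72 rank-eight layers and seven subgroups, a nonzero penalty requires one mixture to dominate another along at least 570 of the 576 inner directions.

**Corollary 2 (A penalty with no effect on minimizers).** *Assume A1 for the observed labels, and suppose each of $C$ classes has conditional probability at least $\zeta>0$. Train logits $(W_0+BA)h(x)$ with rank $r>C$ on $d$ frozen random features as above, using cross-entropy $L$ and observed-label traces. Almost surely, for all large $d$ and every admissible $\Psi$, the predictors at local minimizers of $L+\Psi(t)$ are exactly the global minimizers of $L$ over all weight matrices.*

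*Takeaway.* The factorization is responsible. If the same head is trained in full on unit-norm features, $t_a$ is the Brier score of subgroup $a$, and matching traces matches Brier scores. Under the factorized parameterization the penalty leaves the minimizers' subgroup gaps unchanged.

The conclusion that the penalty exerts no force also has a version for nearly idle ranks.

**Proposition 1 (Nearly idle ranks).** *Let $\phi$ be a local minimizer as in Theorem 5, and suppose $L,c,U,V$ are $C^2$. Fix a layer and define:*

- *$\mu=\min_{\|z\|=1}\|Bz\|$;*
- *$\beta$, the operator norm of the Hessian of $L$ in $M$ at $\phi$;*
- *$\Gamma$, the norm of the second derivative of (1) at $\phi$, with $M$ and $A$ treated as independent variables.*

*Suppose $V_\lambda$ has $K+1$ eigenvalues at most $-\gamma<0$ for every unit $\lambda$ with $\mathbf 1^\top\lambda\le0$. If $\Gamma(2\mu+\mu^2)\le\gamma$, then $\|\nabla\Psi(t)\|\le\beta\mu^2/\gamma$.*

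## 5 Does a balanced matrix audit restore the constraint?

The audit of Jalal et al. refactors each update so that

$$BB^\top=(MM^\top)^{1/2},\qquad A^\top A=(M^\top M)^{1/2}.$$

This erases idle ranks, but an architecture can supply a substitute. Call a unit vector $u$ a *null direction* of a layer if $M\mapsto M+uv^\top$ preserves the loss for all $v$ and all weights. For additive adapters, the normalized all-ones vector is a null direction of a softmax layer. It is also a null direction of any layer that writes to a residual stream read only through mean-subtracting LayerNorms, as in ViT.

**Theorem 6 (Limits of the audit).** *(i) Suppose a layer has a null direction $u$ and is $(K-1)$-unordered at $\tau$. Adding a suitable $uv^\top$ to its update makes the traces of the balanced factorization a positive multiple of $\tau$.*

*(ii) Assume A1, and suppose $\{x:\|p(x)-\mathbf 1\|_\infty\le\eta\}$ has positive mass for every $\eta>0$. Fix $\varepsilon>0$. In any sufficiently wide layer satisfying A2, one idle rank achieves*

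$$\|F_a^{\mathrm R}-F^{\mathrm R}_b\|_F\le\varepsilon\,t_a\qquad\text{for all }a,b .$$

*If the layer has a null direction, a shift by $uv^\top$ achieves the same bound for the balanced factorization.*

Both modifications preserve the predictor and cost one rank. For two subgroups with continuous positive densities on a common connected open domain, the overlap condition follows from the intermediate value theorem. Part (ii) concerns the normalized population discrepancy. It does not claim that the unnormalized discrepancy falls.

## 6 Discussion and conclusion

At a fixed predictor, the only obstruction to trace matching with enough rank is an ordering of subgroup curvatures. Under A1, two mixtures of subgroups each put more mass than the other somewhere, and a wide layer can locate both regions. One rank can then carry the entire correction. The moments $U_{aj}$ and $V_{aj}$ are unchanged by all our constructions, so audits based on them avoid this particular problem.

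**Scope and outlook.** We report no experiments, give no general numerical width bound, and do not verify A2 or decodability for a particular pretrained encoder. The optimizer of Jalal et al. detaches its reference, adapts its weights and stops early, and its adapters need not have idle ranks. Our results therefore do not contradict their measured gap reductions. They suggest a direct test of those gains: add a trainable row to $A$, keep the corresponding column of $B$ at zero, and check whether the gains persist.

## Appendix A Additional results and proofs

Throughout, $\Pi_\tau$ is the orthogonal projection onto $\tau^\perp$, and $\Pi=\Pi_{\mathbf 1}$.

### A.1 The residual gap and the rank budget

**Proof of Theorem 1.** The set $\mathcal T$ of attainable trace vectors is convex. Indeed, concatenating two factorizations, with their factors scaled by $\sqrt\theta$ and $\sqrt{1-\theta}$, preserves each $M_j$ and gives the corresponding convex combination in (1).

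The gap of $t$ is the maximum of $\lambda^\top t$ over the compact convex set $\{\lambda\perp\mathbf 1:\|\lambda\|_1\le2\}$. By the minimax theorem, it remains to compute $\inf_{t\in\mathcal T}\lambda^\top t$.

If some $V_{\lambda j}$ has a negative direction $v$, appending an idle rank with row $\sigma v^\top$ sends $\lambda^\top t$ to $-\infty$ as $\sigma\to\infty$. If some $U_{\lambda j}$ has one, append it as a column of $B_j$, with a zero row in $A_j$.

Otherwise the layers decouple. For $U,V\succeq0$ and $BA=M$,

$$\|U^{1/2}B\|_F^2+\|AV^{1/2}\|_F^2\ge2\|U^{1/2}MV^{1/2}\|_* .$$

To approach equality, put $U_\epsilon=U+\epsilon I$ and $V_\epsilon=V+\epsilon I$, and take a balanced factorization $\tilde B\tilde A$ of $U_\epsilon^{1/2}MV_\epsilon^{1/2}$. For $B=U_\epsilon^{-1/2}\tilde B$ and $A=\tilde AV_\epsilon^{-1/2}$, the left side is at most $2\|U_\epsilon^{1/2}MV_\epsilon^{1/2}\|_*$. Letting $\epsilon\to0$ proves the formula.

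Without a nonzero ordering, the convex set $\Pi\mathcal T$ lies in no halfspace of $\mathbf 1^\perp$. It is therefore all of $\mathbf 1^\perp$. ∎

**Proof of Theorem 2(i).** Among factorizations with the prescribed $\Pi t$, choose one that minimizes $\sum_jr_j$. Put $k_j'=\dim\ker B_j$ and $k_j''=\dim\ker A_j^\top$. These two kernels intersect trivially, since a common vector could be rotated to a coordinate and deleted.

Consider $S_j=S_j'+S_j''$, where $S'_j$ and $S''_j$ are symmetric with ranges in $\ker B_j$ and $\ker A_j^\top$. Such families form a space of dimension

$$D=\sum_j\left[\binom{k_j'+1}2+\binom{k_j''+1}2\right],$$

and they satisfy $B_jS_jA_j=0$. Whenever $I+S_j=R_jR_j^\top$, the pair $(B_jR_j,R_j^\top A_j)$ therefore factors $M_j$. By (1), its trace vector is affine in $S$.

If $D\ge K$, some nonzero $S$ leaves $\Pi t$ unchanged. Multiply it by a scalar so that every $I+S_j$ is positive semidefinite and at least one is singular. Choosing each $R_j$ with full column rank reduces $\sum_jr_j$, a contradiction. Hence $D\le K-1$.

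Sylvester's rank inequality gives $k_j\le k_j'+k_j''$. For $k'+k''=k$, the minimum of $\binom{k'+1}2+\binom{k''+1}2$ is $\lfloor(k+1)^2/4\rfloor$, attained at the most even split. This proves the displayed bound. Finally, $\lfloor(k+1)^2/4\rfloor\le K-1$ is equivalent to $k+1<2\sqrt K$. ∎

**Proof of Theorem 2(ii).** Put $k=\lceil2\sqrt K\rceil-2$, $k'=\lceil k/2\rceil$ and $k''=\lfloor k/2\rfloor$. Use a unit-variance Gaussian model with mean $x'^\top Mx''+\psi\xi$ and input $(x',x'',\xi)$. Draw labels from the model, so the two Fishers agree.

Let $M=0\oplus I_r$, with a zero block of size $(k'+1)\times(k''+1)$. The inputs $x',x''$ are random unit vectors supported on the coordinates of that block. Then

$$U_a=\mathbb E_ax'x'^\top,\qquad V_a=\mathbb E_ax''x''^\top,\qquad c_a=\mathbb E_a\xi^2 .$$

Any trace-one positive semidefinite matrices on these coordinates, and any $c_a\ge0$, can be realized.

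Give a reference subgroup $U^0=I/(k'+1)$, $V^0=I/(k''+1)$ and $c=1$. For $1\le i\le l\le k'$, define a traceless symmetric matrix $E_{il}$ by

$$\langle E_{il},X\rangle=X_{il}-1_{i=l}\,X_{k'+1,k'+1}\qquad\text{for symmetric }X .$$

Add a subgroup with moments $(U^0+\epsilon E_{il},\,V^0,\,1-\epsilon1_{i=l})$, for small $\epsilon>0$. Add the analogous subgroups on the $V$ side. This uses $1+\lfloor(k+1)^2/4\rfloor\le K$ subgroups. Any remaining ones duplicate the reference.

Split the rows of $B$ into $B^{(1)},B^{(2)}$ and the columns of $A$ into $A^{(1)},A^{(2)}$, following the blocks of $M$. Matching forces the leading $k'\times k'$ block of $X=B^{(1)}B^{(1)\top}$ to equal $(1+X_{k'+1,k'+1})I$. Thus $\operatorname{rank}B^{(1)}\ge k'$, and similarly $\operatorname{rank}A^{(1)}\ge k''$.

Since $B^{(2)}A^{(1)}=0$ and $B^{(2)}A^{(2)}=I_r$, we have $\operatorname{rank}A\ge k''+r$. Since $B^{(1)}A=0$, the inner dimension is at least $k'+k''+r$.

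This value is attained on three disjoint blocks of inner coordinates. Use the first for $B^{(1)}B^{(1)\top}=I_{k'}\oplus0$, the second for $A^{(1)\top}A^{(1)}=I_{k''}\oplus0$, and the third for $I_r$. ∎

### A.2 Regular zeros and one idle rank

A point is *regular* for a map if the derivative there is surjective. The next lemma is due to Agrachev and Sachkov (2004, Chapter 20) in substance. We include a proof of the form we use.

**Lemma 1.** *Let $Q:\mathbb R^d\to\mathbb R^n$ be a homogeneous quadratic map, and let $Q_\lambda$ be the symmetric matrix of $\lambda^\top Q$. Suppose $\operatorname{ind}Q_\lambda\ge n$ for all $\lambda\ne0$. Then (a) $Q$ has a regular zero, and (b) every $v$ is a limit of regular points $v'$ with $Q(v')=Q(v)$.*

*Proof.* Suppose $D=DQ(v)$ has corank $m\ge1$ and (a) is known in target dimension $m$. We show that (b) holds at $v$.

Project $Q|_{\ker D}$ onto $(\operatorname{range}D)^\perp$. Since $\ker D$ has codimension $n-m$, every nonzero combination of the projected forms has index at least $m$. The projected map therefore has a regular zero $x_0$. Choose $y_0$ with $Dy_0=-Q(x_0)$. For $x\in\ker D$,

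$$\epsilon^{-2}\big[Q(v+\epsilon x+\epsilon^2y)-Q(v)\big]=Dy+Q(x+\epsilon y).$$

At $\epsilon=0$, the right side has the regular zero $(x_0,y_0)$. By the implicit function theorem it has a nearby regular zero $(x,y)$ for small $\epsilon\ne0$. By the chain rule, $v+\epsilon x+\epsilon^2y$ is then regular for $Q$.

It remains to prove (a), by induction on $n$. For $n=1$ the form is indefinite and the claim is immediate. For $n\ge2$, quotient out the common kernel, so that $DQ(v)\ne0$ whenever $v\ne0$. By induction, (b) holds at all such $v$. It therefore suffices to find a nonzero zero.

Suppose there is none. The fibers of $Q$ are then compact. Since $Q$ has regular points, Sard's theorem gives a regular value $y\ne0$ in its image. Let $v$ maximize $\|v\|^2$ on $Q^{-1}(y)$. The first- and second-order Lagrange conditions give $\lambda\neq0$ with $Q_\lambda v=v$ and $Q_\lambda\succeq I$ on $\ker DQ(v)$.

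The vector $v$ lies outside this kernel, because $DQ(v)v=2y$, and is $Q_\lambda$-orthogonal to it. Thus $Q_\lambda$ is positive definite on a subspace of codimension $n-1$. This contradicts $\operatorname{ind}Q_\lambda\ge n$. ∎

**Lemma 2.** *Suppose a layer is $(K-1)$-unordered at $\tau$. Let $t^\sigma:\mathbb R^d\to[0,\infty)^K$ be continuous, with $t^\sigma/\sigma\to q$ uniformly on compact sets as $\sigma\to\infty$. For large $\sigma$, some $t^\sigma(v)$ is a positive multiple of $\tau$.*

*Proof.* By Lemma 1, $Q=\Pi_\tau q$ has a regular zero $v_0$. We have $q(v_0)\ne0$, since otherwise $V_av_0=0$ for all $a$ and $DQ(v_0)=0$.

Choose a continuous right inverse $\chi$ of $Q$, with $\chi(0)=v_0$, on a closed ball about $0$ in $\tau^\perp$. Take the ball small enough that $q\circ\chi$ never vanishes. The maps

$$y\mapsto y-\sigma^{-1}\Pi_\tau t^\sigma(\chi(y))$$

converge uniformly to zero, so for large $\sigma$ they map the ball into itself. At a Brouwer fixed point, $t^\sigma(\chi(y))$ is a multiple of $\tau$. It is nonnegative, and it is nonzero for large $\sigma$. ∎

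**Proof of Theorem 3.** An idle rank with row $\sqrt\sigma\,v^\top$ gives $t^\sigma(v)=t+\sigma q(v)$. Apply Lemma 2. ∎

### A.3 Wide layers

If $v$ $\epsilon$-decodes $E$, Cauchy–Schwarz over the tokens and A2 give

$$\bar{\mathbb E}\|Gv-1_E\delta\|^2\le\Omega\epsilon .\tag{2}$$

Also $\mathbb E[\|\delta\|^2\mid x]\le\Omega$. By A1, $\mathbb E_a[\,\cdot\,]=\bar{\mathbb E}[p_a\,\cdot\,]$.

**Proof of Theorem 4.** Let $\lambda\perp\tau$ be a unit vector. Then $\bar{\mathbb E}[g\,\lambda^\top p]=0$, and linear independence says that $\lambda^\top p$ is not almost everywhere zero. Hence $\lambda^\top p$ is negative and bounded away from zero on a set of positive mass. Since $\|p\|_2\le K$, the same set works for nearby $\lambda$.

By compactness, there are $\gamma>0$ and finitely many sets such that every unit $\lambda\perp\tau$ has $\lambda^\top p\le-\gamma$ on one of them. Using nonatomicity, split each set into $n$ disjoint pieces of positive mass. These pieces form our list. Let $m$ be their least mass.

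Fix $\lambda$, its pieces $E_1,\dots,E_n$, and their decoders $v_1,\dots,v_n$. For a unit $\alpha\in\mathbb R^n$, put $v=\sum_i\alpha_iv_i$ and $Z=\sum_i\alpha_i1_{E_i}\delta$. By A2 and (2),

$$\bar{\mathbb E}\big[\lambda^\top p\,\|Z\|^2\big]\le-\frac{\gamma m\Omega}{\kappa},\qquad\bar{\mathbb E}\|Z\|^2\le\Omega,\qquad\bar{\mathbb E}\|Gv-Z\|^2\le n\Omega\epsilon .$$

Therefore

$$v^\top V_\lambda v=\bar{\mathbb E}\big[\lambda^\top p\,\|Gv\|^2\big]\le\Omega\Big(-\frac{\gamma m}\kappa+K\big(2\sqrt{n\epsilon}+n\epsilon\big)\Big).$$

This is negative for all unit $\alpha$ once $\epsilon$ is small, with a threshold independent of the predictor. Thus $\operatorname{ind}V_\lambda\ge n$. ∎

**Proof of Corollary 1.** Let $H$ be the gradient of the trainable matrix in question, so $H=G$ or $H=B^\top G$. The proof of Theorem 4, with $g=1$ and $n=1$, gives $v$ with $\mathbb E_a\|Hv\|^2<\mathbb E_b\|Hv\|^2$.

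The difference of these expectations is the sum of the quadratic form $F_a^{\mathrm R}-F_b^{\mathrm R}$ over the parameter directions $e_iv^\top$. One of these directions is therefore negative. Both Fishers vanish on $\ker J$, so its projection onto $(\ker J)^\perp$ is negative too. Exchanging $a$ and $b$ gives a positive direction. ∎

### A.4 Local minimizers

**Proof of Theorem 5(i).** Put $\lambda^*=\nabla\Psi(t)\ne0$. Consider a smooth family of factorizations of the same updates, indexed by $x\in\mathbb R^n$ and equal to $\phi$ at $x=0$. Write

$$t(x)=t+Dx+H(x)+o(\|x\|^2),$$

with $H$ quadratic. The loss $L$ is constant on this family, so minimality gives $\lambda^{*\top}D=0$. In particular, $\operatorname{rank}D\le K-1$.

Suppose $\lambda^{*\top}H$ is negative definite. If $n\ge K$, some nonzero $x$ has $Dx=0$, and then for small $\epsilon$

$$\Psi(t(\epsilon x))=\Psi(t)+\epsilon^2\lambda^{*\top}H(x)+o(\epsilon^2)<\Psi(t).$$

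Hence any such family has $n\le K-1$. We apply this twice.

First use $(B_je^{-S_j/2},e^{S_j/2}A_j)$, with $S_j$ symmetric. The first-order condition gives

$$B_j^\top U_{\lambda^*j}B_j=A_jV_{\lambda^*j}A_j^\top=:N_j ,$$

and consequently $\lambda^{*\top}H=\sum_j\operatorname{tr}(S_j^2N_j)$. Restrict $S_j$ to combinations of $ee^\top$, where $e$ runs over orthonormal negative eigenvectors of $N_j$. This gives $\sum_j\operatorname{ind}N_j\le K-1$.

Next use $(B_j,A_j+X_j)$, where the columns of $X_j$ lie in $\ker B_j$ and its rows lie in the negative eigenspace of $V_{\lambda^*j}$. Here $\lambda^{*\top}H=\sum_j\operatorname{tr}(X_jV_{\lambda^*j}X_j^\top)$ is negative definite. This gives the second inequality for $\lambda^*$.

Finally, put $\lambda=\Pi\lambda^*$. Admissibility gives $\lambda^\top t>0$, so $\lambda\ne0$. It also gives $\mathbf 1^\top\lambda^*\le0$, so $V_{\lambda j}\succeq V_{\lambda^*j}$. Replacing $\lambda^*$ by $\lambda$ cannot increase any of the indices. ∎

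**Proof of Theorem 5(ii).** Unequal traces would contradict the second inequality in (i). Hence $\Psi(t)=0$.

Write $\phi=(\phi_0,v)$, where $v^\top$ is the idle row and $\phi_0$ is the remaining adapter. While the corresponding column of $B$ is held at zero,

$$L(\phi_0',v')=L(\phi'_0),\qquad t(\phi_0',v')=t(\phi_0')+q_{\phi_0'}(v').$$

By Lemma 1(b), there is a regular point $v_1$ of $\Pi q_{\phi_0}$ with $\Pi t(\phi_0,v_1)=0$. We may choose it so that $(\phi_0,v_1)$ is interior to the neighborhood on which $\phi$ is minimal.

The coefficients of the quadratic equation $\Pi t(\phi_0',v')=0$ are continuous in $\phi_0'$. The implicit function theorem therefore gives solutions $v'\to v_1$ as $\phi_0'\to\phi_0$. Their penalty is zero, so minimality gives $L(\phi_0')\ge L(\phi_0)$. ∎

**Proof of Corollary 2.** Here $T=1$ and $\delta=\hat y(x)-e_y$, where $\hat y$ is the softmax output. Let $\pi(x)$ be the true class probabilities. For every predictor,

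$$\|\delta\|^2\le2,\qquad\mathbb E\big[\|\delta\|^2\mid x\big]\ge1-\|\pi(x)\|^2\ge\zeta .$$

Thus A2 holds with $\kappa=2/\zeta$. By Theorem 4, for all large $d$ the layer is $K$-unordered at every parameter value. Since $r>C$, it always has an idle rank. By Theorem 5(ii), a local minimizer of the penalized objective gives a local minimizer $(B_0,A_0)$ of $L$, with inner dimension $r-1\ge C$.

Such a point is globally optimal, by the argument of Laurent and von Brecht (2018). Let $\nabla$ be the gradient of $L$ in $M$. Stationarity gives $B_0^\top\nabla=0$ and $\nabla A_0^\top=0$. If $B_0$ has rank $C$, then $\nabla=0$. Otherwise choose $0\ne z\in\ker B_0$. For all small $v$, the pair $(B_0,A_0+zv^\top)$ is also a local minimizer, so $\nabla v=0$. In both cases $\nabla=0$, and convexity gives global optimality.

Conversely, factor any optimal update with inner dimension $r-1$ and apply Theorem 3. The result minimizes $L$ and has zero penalty. ∎

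**Proof of Proposition 1.** Assume $\lambda^*=\nabla\Psi(t)\ne0$, and choose a unit $z$ with $\|Bz\|=\mu$. Along the path $A+\epsilon zv^\top$, the update is $M+\epsilon Bzv^\top$.

The condition $t'(0)=0$ consists of $K$ linear equations in $v$. It therefore has a unit solution with $v^\top V_{\lambda^*}v\le-\gamma\|\lambda^*\|$. For this $v$,

$$|L''(0)|\le\beta\mu^2,\qquad\|t''(0)-2q(v)\|\le\Gamma(2\mu+\mu^2)\le\gamma .$$

Minimality now gives

$$0\le L''(0)+\lambda^{*\top}t''(0)\le\beta\mu^2-\gamma\|\lambda^*\| .\qquad∎$$

### A.5 The balanced and matrix audits

**Proof of Theorem 6(i).** Replace $M$ by $M+\sigma\|v\|uv^\top$. Invariance of the loss leaves every $G_j$ and $\nabla_\psi\ell$ unchanged, and gives $u^\top G=0$ in this layer. By continuity of the matrix square root, the balanced factors satisfy

$$\sigma^{-1}A^\top A\to vv^\top,\qquad\sigma^{-1}BB^\top\to\|v\|^2uu^\top,\tag{3}$$

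uniformly for bounded $v$. The other layers stay fixed. Since $u^\top U_au=0$, equation (1) gives $t^\sigma/\sigma\to q$. Apply Lemma 2. ∎

**Proof of Theorem 6(ii).** The inner product of the adapter gradients of two examples is

$$\langle\nabla_\psi\ell,\nabla_\psi\ell'\rangle+\sum_j\Big(\operatorname{tr}(G_j^\top B_jB_j^\top G_j')+\operatorname{tr}(G_jA_j^\top A_jG_j'^\top)\Big).$$

For independent examples from subgroups $a$ and $b$, its mean square is $\langle F_a^{\mathrm R},F_b^{\mathrm R}\rangle$.

Apply either the idle row $\sqrt\sigma\,v^\top$ or the shift leading to (3). In both cases this inner product, divided by $\sigma$, converges in $L^2$ to $(Gv)^\top(G'v)$. With $S_a=\mathbb E_a(Gv)(Gv)^\top$, it follows that

$$\sigma^{-1}\|F_a^{\mathrm R}-F_b^{\mathrm R}\|_F\to\|S_a-S_b\|_F,\qquad\sigma^{-1}t_a\to\operatorname{tr}S_a .$$

Choose $\eta\in(0,\tfrac12)$ with $4\eta/(1-2\eta)<\varepsilon$. Let $v$ $\epsilon$-decode $E=\{\|p-\mathbf 1\|_\infty\le\eta\}$, a set of mass $m>0$, and put $S=\bar{\mathbb E}(Gv)(Gv)^\top$. For $\epsilon<m/\kappa$, A2 and (2) give

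$$\bar{\mathbb E}\big[1_{E^c}\|Gv\|^2\big]\le\Omega\epsilon,\qquad\operatorname{tr}S\ge\Omega\big(\sqrt{m/\kappa}-\sqrt\epsilon\big)^2 .$$

For small $\epsilon$, the first quantity is at most $(\eta/K)\operatorname{tr}S$. Since $|p_a-1|\le\eta$ on $E$ and $|p_a-1|\le K$ everywhere,

$$\|S_a-S\|_*\le\bar{\mathbb E}\big[|p_a-1|\,\|Gv\|^2\big]\le2\eta\operatorname{tr}S .$$

Hence $\|S_a-S_b\|_F\le4\eta\operatorname{tr}S$ and $\operatorname{tr}S_a\ge(1-2\eta)\operatorname{tr}S>0$. The claimed inequality holds for all large $\sigma$. ∎
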